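# Optimal yaw control of wind farms is hard for an explicit Gaussian wake model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yawing a wind turbine deflects its wake and can raise the power output of a farm. Bestehorn et al. proved that choosing the best yaw angles is strongly $\mathcal{NP}$-hard and inapproximable, but their proof programs a graph into a black-box objective. We show that the turbine positions alone cause this hardness. We fix one Gaussian wake model, one turbine type, one wind condition and seven yaw angles. The only input is the layout, which may use a polynomially fine grid. Maximizing the power remains strongly $\mathcal{NP}$-hard, and the gain over greedy control cannot be approximated within any factor unless $\mathcal P=\mathcal{NP}$. Both results hold with and without a cutoff of the wakes. With the cutoff, $n$ turbines can be optimized to any precision in time $2^{O(\sqrt n)}$, and the total power can be approximated within $1-\varepsilon$ in time $2^{O(1/\varepsilon)}$, up to polynomial factors. These exponents are optimal under the exponential time hypothesis and its gap version, respectively.

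**Keywords.** Wind farm, yaw-based control, Gaussian wake model, computational complexity.

## 1 Introduction

A wind turbine leaves a wake of slower air, which lowers the output of the turbines behind it. Under greedy control, every rotor faces the wind regardless of this loss. Yaw-based control turns some rotors slightly, giving up a little of their power to steer their wakes aside. Choosing the angles that maximize the total power is the *wind farm yaw problem* (WFYP). We ask whether this problem is hard when its objective comes from a wake model.

### 1.1 Related work

Dar et al. (2017) optimize a single row of turbines by dynamic programming, and Stanley et al. (2022) give a fast heuristic with two angles. Bestehorn et al. (2024, 2025) solve the WFYP by integer programming. They also prove that it is strongly $\mathcal{NP}$-hard and not approximable within any factor (2024, Prop. 2.1). Their reduction uses an unbounded number of yaw angles and an objective that tests for a Hamiltonian circuit. As they point out, the layout plays no role in it. We know of no hardness result for an explicit wake model.

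Our reductions follow an approach from statistical physics. Barahona (1982) showed that planar Ising models with a field are hard. Pichler et al. (2018) and Emmerich (2026) realize such models by geometric interactions, for Rydberg atoms and Riesz energies. From them we take the ideas of carrying bits along chains and cancelling unwanted terms by local adjustments. We also use the crossing lattice of Nguyen et al. (2023), the exclusive-or crossover (McColl, 1981) and minor embedding (Choi, 2008).

Our algorithms apply the shifting technique of Hochbaum and Maass (1985) and Baker (1994), which Bansal et al. (2007) used for Ising models. Tight lower bounds for other geometric problems appear in Marx (2007), de Berg et al. (2018) and Cáceres et al. (2026).

### 1.2 Contributions and limitations

We show that a wind farm can encode any quadratic function of binary variables, with greedy control corresponding to the zero vector. This gives both parts of the result of Bestehorn et al. for a fixed physical model, where the inapproximable quantity is the gain over greedy control.

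#### 1.2.1 Assumptions

Bestehorn et al. work with identical turbines, angles in $[-15^\circ,15^\circ]$ at $5^\circ$ steps, and a trapezoid outside of which deficits of at most $5\%$ are ignored. Their hardness proof does not respect the last two restrictions. Ours respects all three, and a second construction needs no trapezoid.

Our model is static, evaluates wakes at the hub, and ignores rated power, added turbulence and loads. The hard layouts are artificial and need a grid resolution that is inverse polynomial in the number of turbines.

#### 1.2.2 Complexity theory point of view and computation time

For wakes of finite range, we prove matching upper and conditional lower bounds in terms of the number of turbines, the depth of the farm and the accuracy. In particular, Bestehorn et al. note that their method scales well with the width of a farm but not with its depth. Under the exponential time hypothesis, no method can avoid an exponential dependence on the depth.

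### 1.3 Paper outline

Section 2 defines the problem, states the results and gives the algorithms. Section 3 introduces the building block of the reductions, and Sect. 4 concludes. The hardness proofs are in Appendix A.

## 2 The wind farm yaw problem

### 2.1 Notation and WFYP formulation

Lengths are measured in rotor diameters, and an isolated turbine facing the wind has power $1$. The wind blows in the positive $x$-direction. A *layout* consists of $n$ rational points $(x_i,y_i)$ with pairwise distances at least $1$. Its *depth* $\Lambda$ is its extent in the $x$-direction. The finite set $\Gamma=-\Gamma$ of yaw angles is fixed and contains $0$.

A *wake model* consists of two functions:

- an even power factor $c:\Gamma\to[0,1]$ with $c(0)=1$;
- a relative speed deficit $\delta(x,y,\gamma)\in[0,1]$ that vanishes for $x\le0$ and satisfies $\delta(x,-y,-\gamma)=\delta(x,y,\gamma)$.

We assume that both can be evaluated to $b$ bits in time polynomial in $b$ and the length of the arguments. Deficits are combined as in Katic et al. (1987). Under a configuration $\boldsymbol\gamma\in\Gamma^n$, turbine $j$ produces

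$$P_j(\boldsymbol\gamma)=c(\gamma_j)\,g\Big(\sum_i\delta(x_j-x_i,\,y_j-y_i,\,\gamma_i)^2\Big),\qquad g(s):=\max\{0,1-\sqrt s\}^3 .$$

The WFYP is to maximize $P:=\sum_jP_j$. Greedy control is the *baseline* $\boldsymbol\gamma=0$. The *gain* is $G(\boldsymbol\gamma):=P(\boldsymbol\gamma)-P(0)$, and its maximum is $G^*$.

The function $g$ is nonincreasing. For vectors $u,v$ and for $0<s<1$,

$$\big|g(\|u\|^2)-g(\|v\|^2)\big|\le3\|u-v\|,\qquad |g'(s)|\le\tfrac32s^{-1/2},\qquad g''(s)=\tfrac34(1-s)s^{-3/2}>0. \tag{1}$$

A model has *finite range* if $\delta$ vanishes outside a region $\{0<x\le L,\ |y|\le w(x)\}$, with $w$ nondecreasing, and is uniformly Lipschitz in $y$ inside it.

**Example 2.1** (Gaussian model). Let $\Gamma=\{0,\pm5^\circ,\pm10^\circ,\pm15^\circ\}$ and $c(\gamma)=\cos^3\gamma$. For $x>0$, let

$$\delta(x,y,\gamma)=A(x,\gamma)\exp\Big(-\frac{(y-d(x,\gamma))^2}{2\sigma(x)^2}\Big),\qquad \sigma(x)=0.35+0.03x,$$

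$$A(x,\gamma)=1-\sqrt{1-\frac{C_T\cos\gamma}{8\sigma(x)^2}},\qquad d(x,\gamma)=\frac{C_T}{2}\,\frac{x\cos^2\gamma\,\sin\gamma}{1+0.1x},\qquad C_T=0.8 .$$

This is the profile of Bastankhah and Porté-Agel (2014) with thrust coefficient $C_T\cos\gamma$, deflected as in Jiménez et al. (2010). We call it the *full Gaussian model*.

The *truncated Gaussian model* has finite range, with $L=23$ and $w(x)=1+0.15x$. It omits only deficits below $5\%$. Indeed, $A<0.048$ for $x>23$, and beside the trapezoid we have $|y-d|\ge2.3\sigma$ and $A<0.58$.

### 2.2 Hardness and running times

Both results refer to four conditions (S1)–(S4) on a finite-range model. They are given in Sect. 3, where we verify them for the truncated Gaussian model.

**Proposition 2.2** (Corollary A.4 from Appendix A). *Fix the full Gaussian model, the truncated Gaussian model, or any finite-range model satisfying (S1)–(S4). Then the WFYP is strongly $\mathcal{NP}$-hard. Unless $\mathcal P=\mathcal{NP}$, the gain cannot be approximated in polynomial time within any factor $\alpha>0$, even one depending on the instance, and the total power has no fully polynomial approximation scheme. For the two Gaussian models, this holds even if all turbines are at least seven rotor diameters apart.*

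The gain is one particular black-box objective, so this strengthens Prop. 2.1 of Bestehorn et al. (2024).

The exponential time hypothesis (ETH) and its gap version (Gap-ETH) are recalled in Sect. A4.

**Proposition 2.3** (Sect. 2.3 and Corollary A.5). *Fix a finite-range model. Up to factors polynomial in the input length and in $b$, one can find a configuration*

1. *within $2^{-b}$ of the maximum power in time $2^{O(\min\{\sqrt n,\,\Lambda+1\})}$;*
2. *with at least $1-\varepsilon$ times the maximum power in time $2^{O(1/\varepsilon)}$.*

*Suppose the model also satisfies (S1)–(S4). Under ETH, the exponent in 1 cannot be improved to $o(\sqrt n)$ or $o(\Lambda)$, even for a sufficiently large constant $b$. Under Gap-ETH, the exponent in 2 cannot be improved to $o(1/\varepsilon)$.*

### 2.3 Strip approach for WFYP solution

We prove the two upper bounds. Divide the plane into squares of side $\max\{L,w(L)\}$, and call a crosswind line of squares a *slab*. Each square contains $O(1)$ turbines. The term $P_j$ depends only on the square of $j$ and on neighboring squares in the same or the preceding slab. We round all terms to $b+O(\log n)$ bits.

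Suppose that the turbines with undecided angles lie in $h$ consecutive slabs. Sweep in the $y$-direction, skipping empty stretches, and keep the angles in the last two streamwise lines of squares as the state. This dynamic program has $2^{O(h)}$ states, which gives the bound in terms of $\Lambda$.

Next, group the slabs by their index modulo $h$. Once the angles in one group are fixed, every term involves undecided turbines from at most one strip of $h-1$ slabs. The strips can therefore be solved independently. For $h=\lceil\sqrt n\rceil$, some group has at most $\sqrt n$ turbines. Enumerating their angles proves statement 1.

For statement 2, take $h=\lceil4/\varepsilon\rceil$. For each group in turn, fix its angles at $0$ and solve the strips. Resetting one group in an optimal configuration affects only the terms in that group and the next. All terms are nonnegative, so some group loses at most a fraction $2/h\le\varepsilon/2$ of the optimum. The optimum is at least $1$, so $b=O(\log(2/\varepsilon))$ suffices to keep the rounding loss below a fraction $\varepsilon/2$. □

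## 3 Switches

### 3.1 Conditions on the wake model

A *switch* consists of a *head* turbine at $(x,y)$ and a *tail* turbine at $(x+x_0,\,y-\tau t)$. Here $\tau=\pm1$ is its *orientation* and $t\in[0,t_0]$ its *offset*. With angles $\tau\gamma$ and $\tau\gamma'$, an isolated switch produces

$$\Phi_t(\gamma,\gamma'):=c(\gamma)+c(\gamma')\,g\big(\delta(x_0,-t,\gamma)^2\big).$$

For an angle $\gamma_*>0$, put $F(t):=\Phi_t(\gamma_*,0)-\Phi_t(0,0)$. We require $\gamma_*\in\Gamma$ and positive rationals $x_0,t_0,\mu,\ell,a$ with the following properties, where $\eta:=\mu/30$.

- **(S1)** $F(0)\le-\mu$ and $F(t_0)\ge\mu$.
- **(S2)** For $t\in[0,t_0]$, every pair $(\gamma,\gamma')$ other than $(0,0)$ and $(\gamma_*,0)$ satisfies $\Phi_t(\gamma,\gamma')\le\max\{\Phi_t(0,0),\Phi_t(\gamma_*,0)\}-\mu$.
- **(S3)** The numbers $x_0$, $\ell-x_0$ and $a-t_0$ are at least $1$, and
$$\ell\le L<\min\{\ell+x_0,\,2\ell-x_0\},\quad t_0\le w(x_0),\quad w(\ell-x_0)<a-t_0,\quad a+2t_0\le w(\ell)<2a-t_0 .$$
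- **(S4)** $\delta(\ell,-a,\gamma_*)<\delta(\ell,a,0)<\delta(\ell,a,\gamma_*)\le\eta$, and $\delta(\ell,y,0)\le\eta$ whenever $|y-a|\le2t_0$.

Thus a switch has two competitive states, and its offset decides which one is better. Conditions (S3) and (S4) let switches interact weakly through the flanks of their wakes. Note that (S2) implies $1-c(\gamma)\ge\mu$ for all $\gamma\ne0$.

### 3.2 Parameter setup

**Lemma 3.1.** *Let $\gamma_*=5^\circ$, $x_0=15$, $t_0=0.11$, $\mu=0.0024$, $\ell=22$ and $a=4$. Both Gaussian models satisfy (S1) and (S2). The truncated one also satisfies (S3) and (S4).*

*Proof.* We have $\sigma(15)=0.8$. Direct evaluation gives Table 1, and (S1) follows.

**Table 1.** Values for a switch, each accurate to within $10^{-4}$.

| $\gamma$ | $c(\gamma)$ | $A(15,\gamma)$ | $d(15,\gamma)$ | $\Phi_0(\gamma,0)$ | $\Phi_{t_0}(\gamma,0)$ |
|---|---|---|---|---|---|
| $0^\circ$ | 1 | 0.08144 | 0 | 1.7750 | 1.7770 |
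| $5^\circ$ | 0.98863 | 0.08112 | 0.20758 | 1.7713 | 1.7802 |
| $10^\circ$ | 0.95511 | 0.08015 | 0.40419 | 1.7581 | 1.7720 |
| $15^\circ$ | 0.90122 | 0.07855 | 0.57956 | 1.7307 | 1.7473 |

For $\gamma\ge0$, the function $t\mapsto\Phi_t(\gamma,0)$ increases on $[0,t_0]$. For $\gamma<0$ it decreases, because $|d|>t_0$. Hence $\Phi_t(0,0)\ge1.7749$, whereas $\Phi_t(\gamma,0)\le1.7721$ for $\gamma\notin\{0,5^\circ\}$. Yawing the tail costs at least $0.011\cdot0.77>\mu$. This proves (S2).

Condition (S3) follows from $w(7)=2.05$, $w(15)=3.25$ and $w(22)=4.3$. The three deficits compared in (S4) are about $0.75\cdot10^{-5}$, $1.97\cdot10^{-5}$ and $4.86\cdot10^{-5}$. The remaining ones are at most $\delta(22,3.78,0)<4.6\cdot10^{-5}$. All are below $\eta=8\cdot10^{-5}$. □

### 3.3 Reduced configurations

Our layouts consist of *units*, each of which is a switch or a single turbine. A configuration is *reduced* if all tails and single turbines have angle $0$ and the head of each switch $u$ has angle $\tau_uz_u\gamma_*$, with $z_u\in\{0,1\}$. We identify such a configuration with the bit vector $z$.

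**Lemma 3.2.** *Assume (S2). Suppose that in every reduced configuration, the deficits that any one unit causes at or receives from other units sum to less than $\mu/3$. Then every non-reduced configuration is strictly worse than some reduced one.*

*Proof.* Let $B\neq\emptyset$ be the set of units that are not reduced in $\boldsymbol\gamma$. Obtain $\boldsymbol\gamma'$ by giving each of them its best reduced state as an isolated unit. Let $P'$ be the total power after deleting all deficits between a unit in $B$ and any other unit. Monotonicity of $g$, (S2) and (1) give, in turn,

$$P(\boldsymbol\gamma)\le P'(\boldsymbol\gamma)\le P'(\boldsymbol\gamma')-\mu|B|<P(\boldsymbol\gamma').\qquad\square$$

## 4 Concluding remarks

The hardness of the WFYP needs neither an artificial objective nor a cutoff of the wakes. For finite-range models satisfying (S1)–(S4), we have determined the optimal exponents of the running times, assuming ETH and Gap-ETH. In these models the total power has an approximation scheme, while the gain has no approximation at all unless $\mathcal P=\mathcal{NP}$.

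These are worst-case statements that rely on very weak interactions. They do not conflict with the good performance of integer programming on shallow farms. We leave open the complexity for continuous angles and for a grid of fixed resolution, as well as the optimal running time for the full Gaussian model.

## Appendix A: Complexity of the wind farm yaw problem

We first translate quadratic functions into constraints on a grid. We then realize these constraints by turbines and derive the hardness results.

### A1 Quadratic functions and grid systems

A function $f(\xi)=\sum_if_i\xi_i+\sum_{i<j}f_{ij}\xi_i\xi_j$ on $\{0,1\}^N$ with rational coefficients is *normalized* if $|f_i|+\sum_{j\ne i}|f_{ij}|\le1$ for all $i$, where $f_{ji}:=f_{ij}$. Note that $\max f\ge f(0)=0$.

**Definition A.1** (Grid system). A grid system consists of a finite set $V\subset\mathbb Z^2$, weights $h_v\in[-1,1]$, and one constraint for each edge. Edges lead from $(p,q)$ to $(p+1,q)$ and to $(p,q+1)$ whenever both ends are in $V$. A constraint on the two bits of an edge is an *equality* $z=z'$, an *implication* $z\le z'$ in either direction, or an *exclusion* $zz'=0$. An exclusion edge must be the only edge leaving its start vertex. For $z\in\{0,1\}^V$, let $\operatorname{viol}(z)$ be the number of violated constraints.

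**Lemma A.2.** *There is a rational constant $\kappa>0$ such that, for every normalized $f$, one can construct in polynomial time a grid system in a square of side $O(N)$ with*

$$\max_z\big(h\cdot z-\operatorname{viol}(z)\big)=\kappa\max f .$$

*The maximum is attained at some $z$ with $\operatorname{viol}(z)=0$.*

*Proof.* We first remove crossings. Take an $N\times N$ array of tiles. Tile $(i,j)$ has binary terminals $\alpha,\beta,\alpha',\beta'$ on its west, north, east and south sides. Neighboring tiles share the terminal on their common side.

Let $X(\alpha,\beta,\zeta):=(\alpha+\beta-\zeta-2\omega)^2$, with a new binary variable $\omega$ at each use. It vanishes exactly if $\zeta=\alpha\oplus\beta$ and $\omega=\alpha\beta$. Using a new variable $\zeta$ in each off-diagonal tile, define

$$Q_{ij}:=X(\alpha,\beta,\zeta)+X(\beta,\zeta,\alpha')+X(\alpha,\zeta,\beta')\quad(i\neq j),$$

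$$Q_{ii}:=(\alpha-\beta)^2+(\beta-\alpha')^2+(\alpha'-\beta')^2.$$

For $i\ne j$, the penalty $Q_{ij}$ can be made zero exactly if $\alpha'=\alpha$ and $\beta'=\beta$. The graph of quadratic terms of each tile is planar within the tile: put $\zeta$ at the center and each $\omega$ inside its triangle. Set

$$\hat f:=\sum_if_i\alpha_{ii}+\sum_{i<j}f_{ij}\alpha_{ij}\beta_{ij}-3\sum_{i,j}Q_{ij}.$$

Every $\xi$ extends to an assignment with $\hat f=f(\xi)$. Conversely, take any assignment, put $\xi_i:=\alpha_{ii}$, and suppose that $k$ tiles have positive penalty. At most $2k$ indices $i$ have such a tile in row $i$ or column $i$. If neither $i$ nor $j$ is among them, then $\alpha_{ij}\beta_{ij}=\xi_i\xi_j$. Normalization gives $\hat f\le f(\xi)+2k-3k$. Hence $\max\hat f=\max f$. Moreover, $\hat f$ has no constant term, and $\kappa\hat f$ is normalized for an absolute constant $\kappa$.

Now draw the two kinds of tile, once and for all, on a sufficiently fine grid. Each variable $\alpha$ becomes a connected set $V_\alpha$, and terminals reach the midpoints of the sides. Each edge $\alpha\beta$ becomes one further grid point $o$ with exactly two neighbors. These lie on opposite sides of $o$, one in $V_\alpha$ and one in $V_\beta$. There are no other adjacencies between different sets. Such a drawing is obtained by routing the edges as separated axis-parallel paths and cutting each within a straight piece.

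Put equalities on all edges inside $V_\alpha$. Choose a root in $V_\alpha$ and give it the linear coefficient of $\alpha$ in $\kappa\hat f$ as its weight. Consider a term $\phi\,\alpha\beta$ of $\kappa\hat f$, with the variables named so that the grid edges at $o$ are $v\to o\to v'$ with $v\in V_\alpha$. Give $o$ the weight $|\phi|$ and impose $z_o\le z_v$.

- If $\phi\ge0$, also impose $z_o\le z_{v'}$.
- If $\phi<0$, impose $z_oz_{v'}=0$ and add $\phi$ to the weight of the root of $V_\alpha$.

Read off the variables at the roots. Suppose that $z$ is constant on $V_\alpha$ and on $V_\beta$ and satisfies both constraints at $o$. Then the weights belonging to this term contribute at most $\phi\alpha\beta$, with equality for the best feasible $z_o$. Otherwise they contribute at most $\phi\alpha\beta+|\phi|$, and we charge the excess to one of the violated constraints. By normalization, each constraint is charged at most $1$ in total. This proves the lemma. □

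The *mixed difference* of a function $\psi$ of two bits is $\psi(1,1)-\psi(1,0)-\psi(0,1)+\psi(0,0)$. Given a constraint, let $J$ be a number that is negative for an exclusion and positive otherwise. For an equality, an implication $z\le z'$ and an exclusion, respectively, define

$$\Pi:=\tfrac J2(z-z')^2,\qquad \Pi:=Jz(1-z'),\qquad \Pi:=-Jzz'. \tag{A1}$$

Then $\Pi=0$ if the constraint holds, and $\Pi\ge|J|/2$ otherwise. The mixed difference of $-\Pi$ is $J$, and its linear coefficients have absolute value at most $|J|$.

**Theorem A.3.** *Fix a model as in Proposition 2.2. Given a normalized $f$ and a positive integer $K$, one can construct a layout and a rational $\lambda>0$ such that*

$$G^*\ge\lambda\,(\max f-1/K)\qquad\text{and}\qquad G(\boldsymbol\gamma)<\lambda\max f\quad\text{for all }\boldsymbol\gamma\ne0 .$$

*The construction takes time polynomial in $K$ and the length of $f$. The coordinates, their common denominator and $1/\lambda$ are bounded by a polynomial in $N$ and $K$. In the finite-range case, $\lambda$ depends only on the model, $n=O(N^2)$ and $\Lambda=O(N)$. For the two Gaussian models, all distances are at least $7$.*

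Both proofs start from the grid system of Lemma A.2. We write $m:=|V|$.

### A2 Proof of Theorem A.3 for finite range

*Layout.* For $v=(p,q)\in V$, put $r=p+q$ and $i=3(p-q)$. Place two switches with heads at $(r\ell,(i\pm1)a)$, and a single turbine, the *connector*, at $((r+1)\ell,\,ia)$. The switch at $(i\pm1)a$ has orientation $\pm1$, so that both deflect their wakes away from the connector. If an exclusion edge leaves $v$, reverse both orientations. The offsets are chosen at the end.

The heads and connectors in row $x=r\ell$ occupy distinct multiples of $a$, all with the parity of $r+1$. This gives the claimed bounds on size, depth and spacing.

*Wakes.* By (S3), the only positive streamwise distances not exceeding $L$ are $x_0$, $\ell-x_0$ and $\ell$. The lateral inequalities in (S3) then leave only the following wakes.

- A head reaches its own tail and its own connector.
- For each edge $v\to v'$, one head of $v$ reaches one head of $v'$, at relative position $(\ell,\pm a)$. The tail of the former reaches the tail of the latter.
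- The connector of $(p,q)$ reaches the heads of $(p+1,q+1)$, at relative positions $(\ell,\pm a)$.

In particular, a head is reached by at most one head and one connector. A tail is reached by its own head and at most one tail.

Each unit takes part in at most six wakes with other units. By (S4), each of them has deficit at most $\eta$ in a reduced configuration. Since $6\eta<\mu/3$, Lemma 3.2 applies, and it suffices to consider reduced configurations.

*Couplings.* Every $P_j$ depends on at most two bits. Therefore

$$G(z)=\sum_uH_uz_u+\sum_{\text{links }uu'}J_{uu'}z_uz_{u'},$$

where a *link* joins the two switches of a vertex or the two switches belonging to an edge. Each switch is in at most three links.

Put $b_0:=\delta(\ell,a,0)^2$ and $b_\pm:=\delta(\ell,\pm a,\gamma_*)^2$, so that $b_-<b_0<b_+$. The link within a vertex has

$$J=g(2b_\pm)-2g(b_\pm+b_0)+g(2b_0)>0$$

by strict convexity. The link of an edge has

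$$J=\big(c(\gamma_*)-1\big)\big(g(b_\pm+b')-g(b_0+b')\big),\qquad b'\in\{0,b_0\}.$$

Here $b_-$ occurs exactly if the orientations at the start vertex are reversed. Thus $J<0$ exactly for exclusion edges.

The numbers $J$ do not depend on the offsets and take at most six values. By (1), there is a rational constant $J_0>0$ with $J_0\le|J|\le3\eta$.

*Target function.* Give each link within a vertex an equality constraint, and each other link the constraint of its edge. Let $\bar z_v$ be the bit of one designated switch of $v$. With the penalties (A1) and $\lambda_0:=J_0/4$, define

$$I(z):=\lambda_0\,h\cdot\bar z-\sum_{\text{links}}\Pi .$$

The other switch of a vertex belongs to at most two edges. Hence $\operatorname{viol}(\bar z)$ is at most twice the number of violated links, and $\sum\Pi\ge\lambda_0\operatorname{viol}(\bar z)$. Lemma A.2 gives $\max I=\lambda\max f$ with $\lambda:=\kappa\lambda_0$.

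The functions $I$ and $G$ have the same quadratic coefficients. The linear coefficients of $I$ satisfy $|I_u|\le10\eta$.

*Offsets.* The number $H_u$ is the gain from yawing only the head of $u$. This affects that head, its tail, its connector and at most one other head. By (1),

$$|H_u-F(t_u)|\le(3\sqrt2+3+3+3)\eta<14\eta .$$

Moreover, $H_u$ is Lipschitz in $t_u$. It depends on at most one other offset, which belongs to the preceding row. We therefore choose the offsets row by row.

Let $\theta:=\min\{\eta/3,\ \lambda/(6Km)\}$. By (S1), $H_u<-16\eta$ at $t_u=0$ and $H_u>16\eta$ at $t_u=t_0$. So $H_u$ takes the value $I_u-2\theta$ somewhere between. Scanning $O(1/\theta)$ equally spaced offsets, we find one with

$$I_u-3\theta\le H_u\le I_u-\theta .$$

There are $2m$ switches, so $I(z)-\lambda/K\le G(z)<I(z)$ for all $z\ne0$. Together with $G(0)=I(0)=0$, this proves the finite-range case. □

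### A3 Proof of Theorem A.3 for the full Gaussian model

Wakes now never end, so we separate the units on several scales. We keep the switches of Lemma 3.1 but redefine $a$. For a sufficiently large absolute integer constant $M_0$, let

$$M:=\max\{M_0,mK\}^{100},\quad a:=\lceil0.8\sqrt{2\ln M}\,\rceil,\quad T:=a^4,\quad\rho:=M^3,\quad R:=M^4,\quad U:=TR .$$

All asymptotic statements refer to $M\to\infty$ and are uniform over instances, offsets and reduced configurations. Note that $a=M^{o(1)}$ and $m,K\le M^{0.01}$.

*Layout.* Assign to $v=(p,q)$ the lateral interval with center $c_v:=10(p-q)U$ and half-length $9U$. For an edge $e=(v,v')$ leaving $v$, put

$$y_e:=\tfrac12(c_v+c_{v'})+2(-1)^{p+q}U .$$

The *window* of $e$ is $\{y:|y-y_e|\le U\}$. It lies in the intervals of both $v$ and $v'$, at least $U$ from their ends. Windows of different edges at a vertex are at least $2U$ apart. On the interval of $v$, define the curve

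$$\varphi_v(y):=(p+q)R+\sum_{e\text{ leaving }v}\max\{0,\ R-\rho-|y-y_e|/T\}.$$

Its slope is at most $1/T$ in absolute value. In the window of $e$, the curve of $v'$ is flat and lies behind that of $v$ at distance

$$r_e(y):=\min\{R,\ \rho+|y-y_e|/T\}.$$

The *chain* of $v$ has a switch with head at $(\varphi_v(y),y)$ for each even multiple $y$ of $a$ in the interval. The orientations alternate. Between consecutive heads, at the odd multiple $y$, there is a connector at $(\varphi_v(y)+15,\,y)$.

For each edge $e=(v,v')$ that is not an exclusion, we add single turbines called *probes*. They stand at $(\varphi_{v'}(y)+\rho,\,y)$ for all multiples $y$ of $7$ with $|y-y_e|\le T\rho$.

Altogether $n=O(mU)\le mM^{4+o(1)}$, and all distances are at least $7$.

*Wakes within a chain.* A head reaches an adjacent connector at streamwise distance $15+O(a^{-3})$. The deficit is $M^{-1+o(1)}$ in both states. Thus every tail and connector receives a squared deficit of at least $M^{-2-o(1)}$. By (1), adding $s$ to it changes the power by at most $M^{1+o(1)}s$.

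Consider any source and target in one chain that are $j\ge1$ multiples of $a$ apart, ignoring offsets. Let $x_*=15$ if the source is a head and the target is not, and $x_*=0$ otherwise. Since $|d|<1$, the deficit is at most

$$\exp\Big(-\frac{(ja-2)^2}{2\sigma(x_*+ja/T)^2}\Big).$$

This bound decreases in $j$. For fixed $j$, it is $M^{-j^2+o(1)}$ if $x_*=15$, and at most $M^{-5j^2}$ if $x_*=0$.

Keep only the wakes from each head to its own tail and its adjacent connectors. The other squared deficits at a tail or connector sum to at most $M^{-8+o(1)}+nM^{-18+o(1)}$. The deficits at a head are at most $M^{-20}$ each, because its adjacent connectors are downstream of it. Deleting all these wakes therefore changes $P$ by at most $nM^{-7+o(1)}\le mM^{-3+o(1)}$.

*Other wakes.* Call a source and a target *visible* if their relative position satisfies $\Delta x>0$ and $|\Delta y|<a^2(\Delta x+1)$. Visibility and membership in windows are decided with all offsets set to zero. Invisible pairs have deficit $\exp(-\Omega(a^4))=M^{-\omega(1)}$, and we delete them.

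A *contact pair* of $e=(v,v')$ is a visible pair whose target lies in the window of $e$ and which is of one of two kinds:

- the source is in chain $v$ and the target is in chain $v'$;
- the source is in chain $v$ or $v'$ and the target is a probe of $e$.

Every other visible pair that is not within one chain has $\Delta x\ge R/3$. To see this, note that a visible pair with $\Delta x<R/3$ has $|\Delta y|<U/a^2$. Over this lateral distance, a curve moves by at most $R/a^2$. Chains in the same row, and nonadjacent chains in consecutive rows, are laterally at least $2U$ apart. All other pairs of curves are at least $R$ apart along the wind, except for $v$ and $v'$ in the window of $e$. Finally, the probes of $e$ lie behind a flat piece of $\varphi_{v'}$ that extends at least $U$ to either side of them. So only contact pairs remain.

A turbine is in $O(ma^2X)$ visible pairs with $\Delta x\le X$, for $X\ge1$, and $A(x,\gamma)=\Theta(x^{-2})$ for large $x$. Summing over dyadic ranges, the squared deficits at one target from distances at least $R/3$ total $O(ma^2R^{-3})$. By (1), deleting the visible pairs that are neither contact pairs nor within one chain changes $P$ by

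$$O\big(n\sqrt m\,aR^{-3/2}\big)\le m^{3/2}M^{-2+o(1)} .$$

Contact pairs have $\Delta x\ge\rho/3$. The same count shows that the deficits a unit exchanges outside its chain sum to $O(ma^2/\rho)$. Those exchanged within its chain sum to at most $M^{-1+o(1)}$. Hence Lemma 3.2 applies to the actual layout.

*Contacts.* Let the target of a contact pair lie at streamwise distance $r$ behind the curve of the source chain. By the slope bound, its visible sources in that chain have $\Delta x=(1+o(1))r$. The chain extends over the whole visible range, with $\Theta(1)$ turbines per lateral length $a$. Their squared deficits therefore sum to

$$S=\Theta(r^{-4}\cdot r/a)=\Theta(r^{-3}/a). \tag{A2}$$

Summed over the tails and connectors in a window, this is $O(T\rho^{-2})$. Deleting the contact wakes at these targets changes $P$ by at most $mM^{-5+o(1)}$.

In the remaining contact pairs, set the deflection $d$ and the offsets to zero. This changes each deficit by $O(r^{-3})$, so it changes the vector of deficits at a target by $O(ar^{-5/2})$ in norm. By (1), the total change of $P$ is at most $mM^{-4.5+o(1)}$. Let $\tilde S_j(z)$ be the resulting sum of squared deficits at a head or probe $j$. It still obeys (A2) for each source chain. Put

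$$C_e(z):=\sum_jc(\gamma_j)\big(g(\tilde S_j(z))-1\big),$$

where $j$ runs over the probes of $e$ and the heads of $v'$ in its window. Then $|C_e|\le M^{-3/2+o(1)}$ by (1) and (A2).

Let $C_s(z)$ be the power of connector $s$ under the wakes of its two heads alone. We have shown that

$$P(z)=\sum_u\Phi_{t_u}(z_u\gamma_*,0)+\sum_sC_s(z)+\sum_eC_e(z)+\#\{\text{probes}\}+O(M^{-1.98}). \tag{A3}$$

Of the explicit terms, only the first sum depends on the offsets.

*Couplings.* Since orientations alternate, the two heads at a connector both deflect towards it or both deflect away from it. Yawing changes either deficit by a factor $e^{\pm\Theta(a)}$, with the same sign for both heads. The mixed difference $J_s$ of $C_s$ is thus the integral of $g''(s_1+s_2)$ over a rectangle. Its sides are $M^{-2+o(1)}$, and $g''=M^{3+o(1)}$ on it. Hence $J_s=M^{-1+o(1)}$ is positive.

Call $z$ *rigid* if it is constant on each chain, and let $\bar z_v$ be the bit of the first switch of chain $v$. On rigid vectors, $C_e$ is a function of $\bar z_v$ and $\bar z_{v'}$. Let $J_e$ be its mixed difference.

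Convexity of $s\mapsto1-\sqrt{1-s}$ gives $A(x,\gamma_*)\le A(x,0)\cos\gamma_*$. Hence yawing all heads of a source chain lowers its contribution to $\tilde S_j$ by $\Theta(r^{-3}/a)$. There are two kinds of contribution to $J_e$.

- A head of $v'$ at lateral position $y$ contributes $c(\gamma_*)-1$ times the resulting increase of $g(\tilde S_j)$. This is $-\Theta(a^{-1/2}r_e(y)^{-3/2})$. Heads are $2a$ apart, so their total is $-\Theta(a^{-3/2}T\rho^{-1/2})$.
- A probe lies at distance $\Theta(\rho)$ behind both chains. It contributes the integral of $g''(s_1+s_2)$ over a rectangle whose sides and coordinates are $\Theta(\rho^{-3}/a)$. This is $+\Theta(a^{-1/2}\rho^{-3/2})$. The $\Theta(T\rho)$ probes therefore total $+\Theta(a^{-1/2}T\rho^{-1/2})$.

When probes are present, they dominate by a factor of order $a$. Thus $J_e<0$ exactly for exclusion edges, and in all cases $|J_e|\ge M^{-3/2}$.

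*Offsets.* Define $\Pi_s$ by (A1) from $J_s$ and an equality constraint. Define $\Pi_e$ from $J_e$ and the constraint of $e$. There are linear functions $L_s$ and $L_e$ with

$$C_s(z)-C_s(0)=L_s(z)-\Pi_s(z)\quad\text{for all }z,$$

$$C_e(z)-C_e(0)=L_e(\bar z)-\Pi_e(\bar z)\quad\text{for rigid }z .$$

Their coefficients are bounded by $M^{-1+o(1)}$ and $M^{-3/2+o(1)}$, respectively.

Put $\lambda_0:=M^{-3/2}/2$ and $\theta:=M^{-1.9}$. Choose the offsets so that

$$\sum_uF(t_u)z_u+\sum_sL_s(z)+\sum_eL_e(\bar z)=\sum_v(\lambda_0h_v-2\theta)\bar z_v$$

holds up to $\theta/(2n)$ in each coefficient. The required values of $F(t_u)$ are $o(1)$ and can be approximated in polynomial time. By (S1) and Lipschitz continuity, scanning polynomially many equally spaced offsets finds each $t_u$.

Suppose $z$ is not rigid. Then some $\Pi_s(z)$ is at least $M^{-1-o(1)}$. By (A3), the terms of $G(z)$ other than the $-\Pi_s(z)$ total at most $mM^{-3/2+o(1)}$. Hence $G(z)<0$.

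Now suppose $z\ne0$ is rigid, and let $I(\bar z):=\lambda_0\,h\cdot\bar z-\sum_e\Pi_e(\bar z)$. Then (A3) gives

$$I(\bar z)-3m\theta\le G(z)\le I(\bar z)-\theta .$$

Each violated constraint costs at least $\lambda_0$ in $I$. Lemma A.2 therefore gives $\max I=\lambda\max f$ with $\lambda:=\kappa\lambda_0$. Since $3m\theta\le\lambda/K$, both inequalities of the theorem follow. All coordinates and their common denominator are polynomially bounded in $M$. □

### A4 Consequences

For a graph $H$, let $\operatorname{ind}(H)$ be the maximum size of an independent set. Then

$$\max_\xi\Big(\sum_i\xi_i-\sum_{ij\in E(H)}\xi_i\xi_j\Big)=\operatorname{ind}(H),$$

because removing one end of an edge between selected vertices never lowers the value.

**Corollary A.4.** *For each model in Proposition 2.2, it is $\mathcal{NP}$-hard to distinguish layouts whose unique optimum is the baseline from layouts with $G^*\ge\Delta$. Here $\Delta>0$ is part of the input, and $1/\Delta$ and all numerators and denominators are polynomially bounded. Proposition 2.2 follows.*

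*Proof.* Given a graph $H$ on $N$ vertices and $1\le k\le N$, it is $\mathcal{NP}$-complete to decide whether $\operatorname{ind}(H)\ge k$ (Garey and Johnson, 1979). The function

$$f:=\frac1{2N}\Big(\xi_0\sum_{i=1}^N\xi_i-\sum_{ij\in E(H)}\xi_i\xi_j-(k-1)\xi_0\Big)$$

is normalized. Its maximum is $\max\{0,\operatorname{ind}(H)-k+1\}/(2N)$. Apply Theorem A.3 with $K=4N$ and put $\Delta:=\lambda/(4N)$. This proves the first claim.

A rational threshold between $P(0)+\Delta/3$ and $P(0)+2\Delta/3$ separates the two cases, which gives strong $\mathcal{NP}$-hardness. An $\alpha$-approximation of the gain, for any $\alpha>0$, returns the baseline exactly in the first case. Finally, $P\le n$. So approximating the total power within $1-\Delta/(4n)$, and evaluating the resulting gain to within $\Delta/4$, also decides the instance. □

For the running times, consider CNF formulas on $N$ variables with at most three literals per clause and between one and three occurrences of each variable. We use two known facts.

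- ETH excludes $2^{o(N)}$-time algorithms for 3-SAT. It implies the same for these formulas, by sparsification (Impagliazzo et al., 2001) and the occurrence reduction of Tovey (1984).
- Under Gap-ETH (Dinur, 2016; Manurangsi and Raghavendra, 2017), there is a constant $\nu>0$ such that no $2^{o(N)}$-time algorithm distinguishes satisfiable formulas of this kind from those in which every assignment violates at least a fraction $\nu$ of the clauses (Kisfaludi-Bak et al., 2025; Corollary 6.1 in the arXiv version).

**Corollary A.5.** *The lower bounds in Proposition 2.3 hold for every finite-range model satisfying (S1)–(S4).*

*Proof.* Take such a formula with $k$ clauses, so that $N/3\le k\le3N$. Let $H$ have one vertex for each occurrence of a literal. Join two occurrences if they are in the same clause or contradict each other. Then $H$ has at most $3N$ vertices and maximum degree at most $4$. Also, $\operatorname{ind}(H)=k-q$, where $q$ is the least number of violated clauses.

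The function $f:=\frac15\big(\sum_i\xi_i-\sum_{ij\in E(H)}\xi_i\xi_j\big)$ is normalized. Theorem A.3 with $K=10$ gives a layout with $n=O(N^2)$ and $\Lambda=O(N)$ such that

$$G^*\ge\lambda\Big(\frac k5-\frac1{10}\Big)\quad\text{if }q=0,\qquad G^*\le\lambda\,\frac{k-q}5\quad\text{if }q\ge1 .$$

These bounds differ by at least $\lambda q/10$, and $\lambda$ is a constant. A solution with additive error at most $\lambda/40$ thus decides satisfiability. Finding it in time $2^{o(\sqrt n)}$ or $2^{o(\Lambda)}$, up to polynomial factors, would contradict ETH.

If $q\ge\nu k$, the difference is $\Omega(N)$, while $P\le n=O(N^2)$. Hence a $(1-\varepsilon)$-approximation with a suitable $\varepsilon=\Theta(1/N)$ distinguishes this case from $q=0$. Finding it in time $2^{o(1/\varepsilon)}$, up to polynomial factors, would contradict Gap-ETH. □
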